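\documentclass[preprint,12pt]{elsarticle}
\usepackage[marginratio=1:1,height=9in,width=6.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ve}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lb}{\mathcal{L}_b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}
\title{Hyperbolicity of probability flows for Fokker--Planck equations via second-order score estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability flow of a Fokker--Planck (FP) equation is the deterministic dynamic that score-based normalizing flows learn. This work determines its long-time behavior, at a fixed positive noise level, for uniformly hyperbolic drifts. Let the drift be a transitive Anosov flow with one stable direction, for instance any transitive Anosov flow in dimension three. We prove that, for every sufficiently small noise level, the stationary probability flow is a volume-preserving Anosov flow that is orbit equivalent to the drift. It is therefore ergodic with positive entropy, and errors in the score equation grow at exactly the entropy rate. This holds even though the two velocity fields are not $C^1$-close when the drift is dissipative. For hyperbolic attractors, we obtain hyperbolicity outside a set of stretched-exponentially small mass. With two stable directions, the probability flow can acquire an unstable direction that the drift does not have. Nevertheless, every transitive Anosov drift admits a diffusion matrix for which the probability flow has positive entropy. The main tool is a pointwise matrix Harnack inequality for the second-order score function.
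\end{abstract}
\end{frontmatter}

\section{Introduction}
A noisy chaotic system is usually described by its probability density, which solves a Fokker--Planck (FP) equation. The same density is transported by an ordinary differential equation (ODE), called the probability flow, whose velocity is the drift minus a multiple of the score function \cite{maoutsa,song}. This reformulation underlies a family of neural solvers that give access to densities, currents and entropies \cite{boffi,shen,zol}.

Zhou, Osher and Li \cite{zol} learn this velocity from a mean field control (MFC) problem and obtain the score by integrating a linear ODE along each trajectory. They test the method on chaotic models and report that the deterministic velocity fields look more organized than the stochastic ones. Their analysis covers one time step of an Ornstein--Uhlenbeck process. They leave open more general dynamics, long horizons, and the behavior of the second-order score. These three issues are linked. The second-order score enters the Jacobian of the velocity, this Jacobian drives the score ODE, and its long-time products decide whether errors grow. {\em Once the noise has been absorbed into the score, is the deterministic dynamic still chaotic, and is its chaos that of the drift?}

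Perturbation theory does not answer this question. A dissipative drift contracts volume, while its stationary probability flow preserves a smooth density. The two Jacobians therefore differ by order one, however small the noise is. Estimates in the mean do not answer it either. At a fixed noise level, rare visits to a bad region may cancel all the expansion accumulated elsewhere, and such cancellation is a real phenomenon in conservative dynamics \cite{bochi}.

This work gives a positive answer for transitive Anosov drifts with one stable direction. For every small noise level, the stationary probability flow is itself Anosov, and a homeomorphism carries the orbits of the drift onto its orbits. The proof rests on a pointwise description of the second-order score. In the unstable and flow directions it is negligible. In the stable direction it satisfies a one-sided bound, which says that it can cancel the contraction of the drift but cannot reverse it. Conservation of mass then forces strict contraction. We also treat proper attractors, show that the restriction on the stable dimension cannot be dropped for them, and derive consequences for score-based normalizing flows.

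\subsection*{Related work}
Kifer \cite{kifer74,kifer88} proved that the stationary densities of a hyperbolic system converge to its Sinai--Ruelle--Bowen (SRB) measure as the noise vanishes. Dyatlov and Zworski \cite{dz} proved convergence of the FP spectrum for Anosov flows. These results hold in weak or anisotropic topologies and do not bound the Hessian of the log-density. Lyapunov exponents of stochastic flows, as in \cite{bbps}, involve only the Jacobian of the drift and are different quantities from ours. Lyapunov analysis has been applied to generative flows in \cite{chandra,stancevic}, and score formulas for random dynamical systems are derived in \cite{ni}.

Our estimates follow the maximum principle method of Li and Yau \cite{liyau} and Hamilton \cite{hamilton}. The comparison tensor is the inverse of the noise covariance accumulated in the stable directions. This covariance was used by Heninger, Lippolis and Cvitanovi\'c \cite{hlc} to approximate stationary densities near periodic orbits.

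The closest result in dynamics is due to Asaoka \cite{asaoka}. He proved that a transitive codimension-one Anosov flow is orbit equivalent to some volume-preserving Anosov flow, by changing the smooth structure with Gibbs measures. That existence statement is his. The new statement here is that the probability flow, which is prescribed by the FP equation, is such a flow.

Section \ref{sec:background} introduces the setting, and Section \ref{sec:results} states the results. Section \ref{sec:score} proves the estimate for the second-order score. Section \ref{sec:flow} derives the dynamical statements from it. Routine computations are collected in the Appendix.

\section{Theoretical background}\label{sec:background}
We first fix notation. Let $(M,g)$ be a connected Riemannian manifold of dimension $d$, such as $\RR^d$. Choosing $g$ amounts to choosing the diffusion matrix. Let $b$ be a smooth vector field with flow $\phi^t$, and let $A=\nabla b$. We identify symmetric bilinear forms with symmetric matrices. Their Lie derivative is
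$$\Lb B=\nabla_bB+A^\top B+BA,$$
so that $\frac{\rd}{\rd t}B(\xi_t,\xi_t)=(\Lb B)(\xi_t,\xi_t)$ for $\xi_t=D\phi^t\xi$. Tangent spaces at nearby points are identified by parallel transport along the short geodesic. The noise level $\ve$ is always small, and $\ell=\log(1/\ve)$. Unless $\ve$ is said to be fixed, the constants $c,C>0$ do not depend on it.

\subsection{The probability flow and the mean field control problem}
The FP equation
\begin{equation}\label{eq:FP}
\partial_t\rho+\dv(\rho b)=\ve\Delta\rho
\end{equation}
is the continuity equation for the velocity $f=b-\ve\nabla\log\rho$. This velocity minimizes the MFC loss of \cite{zol},
\begin{equation}\label{eq:MFC}
J_T(f)=\int_0^T\!\!\int_M|f-b+\ve\nabla\log\rho|^2\rho\,\rd x\,\rd t,\qquad \partial_t\rho+\dv(\rho f)=0,\quad\rho(0,\cdot)=\rho_0 .
\end{equation}
Along a trajectory of $f$, the score $s_t=\nabla\log\rho(t,x_t)$ solves the score ODE
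\begin{equation}\label{eq:scoreODE}
\partial_ts_t=-(\nabla f)^\top s_t-\nabla(\dv f).
\end{equation}
If $X_t$ is the flow map, an error in $s_0$ is multiplied by $(DX_t)^{-\top}$.

Let $\pi_\ve$ be the stationary density of \eqref{eq:FP}. The \emph{stationary probability flow} $\Psi^t$ is the flow of
$$f_\ve=b-\ve\nabla\log\pi_\ve .$$
It preserves $\pi_\ve$, because $\dv(\pi_\ve f_\ve)=0$. On a closed manifold, the velocity of every solution of \eqref{eq:FP} converges to $f_\ve$ in $C^\infty$ as $t\to\infty$. We write
$$u=-\ve\log\pi_\ve+\text{const},\qquad p=\nabla u,\qquad Q=\nabla^2u .$$
Thus $f_\ve=b+p$ and $\nabla f_\ve=A+Q$, and $-Q/\ve$ is the second-order score.

\begin{proposition}[Equations for the score]\label{prop:eq}
Let $\cA=\nabla_{b+2p}-\ve\Delta$. On any fixed compact set,
\begin{subequations}
\begin{align}
\cA u&=|p|^2+\ve\dv b,\qquad \cA|p|^2\le C|p|^2+C\ve^2,\label{eq:Au}\\
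\cA Q+A^\top Q+QA+2Q^2&=O\big(|p|+|p|^2+\ve|Q|+\ve\big),\label{eq:AQ}\\
Qb&=O\big(|p|+|p||Q|+\ve|\nabla Q|+\ve\big).\label{eq:Qb}
\end{align}
\end{subequations}
Moreover, let $0<r\le\sqrt\ve$ and $\sigma=r^2/\ve$. Along an orbit segment in that compact set, use a parallel orthonormal frame to define
\begin{equation}\label{eq:frame}
v(t,z)=\pi_\ve\big(\exp_{\phi^{\sigma t}x}(rz)\big),\qquad |t|\le3,\quad|z|\le3 .
\end{equation}
Then $v$ solves a linear parabolic equation whose ellipticity and $C^k$ coefficient bounds are uniform in $x$, $r$ and $\ve$.
\end{proposition}
In particular, the parabolic Harnack inequality and the interior Schauder estimates \cite{lieberman} apply to $v$ with uniform constants.

\subsection{Hyperbolic attractors}
A compact invariant set $\Lambda$ without equilibria is \emph{hyperbolic} if it has an invariant splitting $T_\Lambda M=E^s\oplus\RR b\oplus E^u$ with
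$$\|D\phi^t|_{E^s}\|+\|D\phi^{-t}|_{E^u}\|\le Ce^{-\lambda t}\qquad(t\ge0)$$
for some $\lambda>0$. We put $E^{cu}=\RR b\oplus E^u$ and $N=(E^{cu})^\perp$. The flow is \emph{Anosov} if $\Lambda=M$. Two flows are \emph{orbit equivalent} if a homeomorphism maps the oriented orbits of one onto those of the other.

\begin{assumption}\label{ass}
The set $\Lambda$ is a transitive hyperbolic attractor with $E^u\ne0$ and SRB measure $\mu$. The diffusion with generator $b\cdot\nabla+\ve\Delta$ does not explode and has an invariant density $\pi_\ve$. As $\ve\to0$, we have $\pi_\ve\to\mu$ weakly, and $\pi_\ve(M\setminus U)\le e^{-c_U/\ve}$ with $c_U>0$ for each neighborhood $U$ of $\Lambda$.
\end{assumption}
For a transitive Anosov flow, Assumption \ref{ass} holds automatically by Kifer's theorem \cite{kifer74,kifer88}. For a proper attractor, it says that the noise selects $\Lambda$, in the sense of \cite{fw,kifer88}.

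We use the following classical facts, for which \cite{fh} is a general reference.
\begin{enumerate}
\item[(F1)] The splitting is H\"older continuous. There are $r_0,\tau_0>0$ such that, on the closure of $U=\{\dist(\cdot,\Lambda)<r_0\}$, we have $\dist(\phi^{\tau_0}x,\Lambda)\le\frac12\dist(x,\Lambda)$. We fix this relatively compact set $U$. The measure $\mu$ is ergodic, and its entropy is $h(\mu)=\int j^u\,\rd\mu>0$, where $j^u$ is the logarithmic growth rate of volume in $E^u$ \cite{br}.
\item[(F2)] Every field $C^1$-close to an Anosov field is Anosov, and is orbit equivalent to it by a homeomorphism close to the identity. A smooth Anosov flow that preserves a smooth volume is ergodic \cite{anosov}.
\item[(F3)] For a transitive Anosov flow there is $T_0$ such that any local strong unstable leaf of unit radius is joined to any local strong stable leaf of unit radius by an orbit segment of duration at most $T_0$. Unless the flow is a constant-time suspension, all strong stable leaves are dense \cite{plante}.
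\item[(F4)] A compact invariant set of a nonvanishing field $f$ is hyperbolic if the linearized flow on $TM/\RR f$ is hyperbolic over it \cite{doering}.
\item[(F5)] For a smooth flow on a closed manifold, the entropy of a smooth invariant measure is the integral of the sum of the positive Lyapunov exponents \cite{pesin}.
\end{enumerate}

\subsection{The Riccati tensor}\label{sec:riccati}
For $y\in\Lambda$, define a positive form $\Sigma$ on $N_y$ and a nonnegative form $G$ on $T_yM$ by
$$\Sigma(n,n)=2\int_0^\infty\big|D\phi^t(\phi^{-t}y)^\top n\big|^2\rd t,\qquad G(\xi,\xi)=\int_0^\infty|D\phi^{-t}\xi^u|^2\rd t .$$
Here $\xi^u$ is the component of $\xi$ in $E^u$. The form $\Sigma$ is the covariance that the linearized noise accumulates across $E^{cu}$. We set $Q_*=\Sigma^{-1}$ on $N$ and $Q_*=0$ on $E^{cu}$.

\begin{proposition}[Riccati equation]\label{prop:ric}
The splitting, $Q_*$ and $G$ are $\beta$-H\"older on $\Lambda$ for some $\beta\in(0,1]$, and
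$$\Lb Q_*=-2Q_*^2,\qquad(\Lb G)(\xi,\xi)=|\xi^u|^2 .$$
Suppose $\dim E^s=1$. Let $n$ be a unit vector in $N$, and put $q=Q_*(n,n)$ and $a=\ip{An}{n}$. Then $\int_0^\tau a(\phi^ty)\,\rd t\to-\infty$ uniformly as $\tau\to\infty$, and along orbits
\begin{equation}\label{eq:cob}
a+q=-\frac12\frac{\rd}{\rd t}\log q .
\end{equation}
\end{proposition}
Identity \eqref{eq:cob} says that adding $Q_*$ to $A$ cancels the contraction exactly, up to a bounded factor.

\section{Main results}\label{sec:results}
When $M$ is closed, $h_\ve$ denotes the Kolmogorov--Sinai entropy of the probability flow with respect to $\pi_\ve$.

\begin{theorem}[The probability flow is Anosov]\label{thm:anosov}
Let $b$ be a transitive Anosov field with $\dim E^s=1$, and let $g$ be any smooth metric. There is $\ve_0>0$ such that the following hold for every $\ve\in(0,\ve_0)$.
\begin{enumerate}
\item[(a)] Every field $b-\theta\ve\nabla\log\pi_\ve$ with $\theta\in[0,1]$ is Anosov. In particular, $f_\ve$ is Anosov and is orbit equivalent to $b$ by a homeomorphism homotopic to the identity.
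\item[(b)] The probability flow is ergodic for $\pi_\ve$. Its Lyapunov spectrum consists of $d-2$ positive exponents with sum $h_\ve$, the exponent $0$, and the exponent $-h_\ve$.
\end{enumerate}
Moreover, $h_\ve\to h(\mu)$ as $\ve\to0$.
\end{theorem}
Structural stability of $b$ does not imply this theorem. Indeed $\int\dv f_\ve\,\rd\pi_\ve=0$, so $f_\ve-b$ does not tend to zero in $C^1$ when $\int\dv b\,\rd\mu<0$.

Theorem \ref{thm:anosov} comes from the next estimate, which holds in every stable dimension.

\begin{theorem}[Second-order score]\label{thm:score}
Under Assumption \ref{ass}, let $\gamma=\beta/2000$ and
$$\Omega_\ve=\big\{x\in\overline U:\pi_\ve(x)\ge\exp(-\ve^{-\gamma})\big\}.$$
For small $\ve$, we have $\pi_\ve(M\setminus\Omega_\ve)\le C\exp(-\ve^{-\gamma})$. Every $x\in\Omega_\ve$ satisfies $\dist(x,\Lambda)+|p(x)|\le C\ve^{(1-\gamma)/2}$ and $|Q(x)|\le C\ve^{-\gamma}$. For every $y\in\Lambda$ within $\ve^{1/3}$ of $x$,
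\begin{equation}\label{eq:main}
Q(x)\le Q_*(y)+\ve^\gamma I,\qquad|Q(x)\xi|\le\ve^\gamma|\xi|\quad\text{for all }\xi\in E^{cu}_y .
\end{equation}
If $\Lambda=M$, then $\Omega_\ve=M$, $|p|^2\le C\ve\ell$ and $|Q|\le C\ell$.
\end{theorem}

\begin{theorem}[Attractors]\label{thm:attr}
Let Assumption \ref{ass} hold with $\dim E^s=1$, and let $\ve$ be small.
\begin{enumerate}
\item[(a)] Every compact invariant set of the probability flow in $\Omega_\ve$ is hyperbolic, with one stable direction and $\dim E^u$ unstable directions.
\item[(b)] Let $T_\ve/\ell\to\infty$ and $T_\ve\le\exp(\ve^{-\gamma}/4)$. A trajectory started from $x\sim\pi_\ve$ stays in $\Omega_\ve$ until time $T_\ve$ with probability at least $1-C\exp(-\ve^{-\gamma}/4)$. The singular values $\sigma_1\ge\dots\ge\sigma_d$ of $D\Psi^{T_\ve}(x)$ satisfy, in probability,
$$\frac1{T_\ve}\big(\log(\sigma_1\cdots\sigma_{d-2}),\ \log\sigma_{d-1},\ \log\sigma_d\big)\longrightarrow\big(h(\mu),\,0,\,-h(\mu)\big).$$
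\end{enumerate}
\end{theorem}

With several stable directions, the shape of the noise matters.

\begin{theorem}[Several stable directions]\label{thm:several}\leavevmode
\begin{enumerate}
\item[(a)] There is a four-dimensional system satisfying Assumption \ref{ass}, with $\dim E^s=2$ and $\dim E^u=1$, such that for all small $\ve$ the probability flow has a periodic orbit in $\Lambda\cap\Omega_\ve$ with two unstable directions.
\item[(b)] For every transitive Anosov field $b$ and every $\eta>0$, there is a smooth metric $g$ such that
$$h(\mu)\le\liminf_{\ve\to0}h_\ve\le\limsup_{\ve\to0}h_\ve\le h(\mu)+\eta .$$
In particular, $h_\ve>0$ for all small $\ve$.
\end{enumerate}
\end{theorem}

Finally, we state the consequences for the solver.

\begin{corollary}[Score-based normalizing flows over long horizons]\label{cor}
In the setting of Theorem \ref{thm:anosov}, fix $\ve<\ve_0$ and a smooth positive density $\rho_0$.
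\begin{enumerate}
\item[(a)] Let $X_t$ be the flow map of the exact minimizer of \eqref{eq:MFC}. The error amplification of the score ODE \eqref{eq:scoreODE} satisfies $T^{-1}\log\|(DX_T)^{-\top}\|\to h_\ve$ in $L^1(\rho_0)$ as $T\to\infty$.
\item[(b)] Let $\hat f$ be a smooth time-independent field that is sufficiently $C^1$-close to $f_\ve$ and is not a constant-time suspension. Then either $\dv(\rho_0\hat f)\equiv0$, or $J_T(\hat f)\ge e^{cT}$ for some $c>0$ and all large $T$.
\end{enumerate}
\end{corollary}
Thus a network cannot in general be frozen once the density looks stationary. However accurate it is, its loss grows exponentially unless it preserves the current density exactly.

\section{Analysis of the second-order score}\label{sec:score}
In this section we prove Theorem \ref{thm:score}. We begin with two rough bounds.

\begin{lemma}[Size of the density]\label{lem:size}
On $\overline U$ we have $|p|\le C$ and $\pi_\ve\le\ve^{-C}\exp(-c\dist(\cdot,\Lambda)^2/\ve)$. If $\Lambda=M$, then also $\pi_\ve\ge\ve^C$.
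\end{lemma}
\begin{proof}
After a ball of radius $\ve$ is rescaled to unit size, the stationary equation is uniformly elliptic with bounded smooth coefficients. The elliptic Harnack inequality and the interior gradient estimate give $|p|\le C$. They also bound $\pi_\ve(x)$ by $C\ve^{-d}$ times the mass of the $\ve$-ball around $x$.

Let $\sqrt\ve\le r\le r_0/2$. By Gronwall's lemma and the exponential martingale inequality, the diffusion started at $x\in U$ lies within $r$ of $\phi^{\tau_0}x$ at time $\tau_0$, except with probability $Ce^{-cr^2/\ve}$. Start the diffusion from $\pi_\ve$ and run $O(\ell)$ such steps. If it starts in $U$ and no step fails, then by (F1) it ends within $3r$ of $\Lambda$. Hence
$$\pi_\ve\{\dist(\cdot,\Lambda)>3r\}\le e^{-c_U/\ve}+C\ell e^{-cr^2/\ve}.$$
Taking $r=\dist(x,\Lambda)/4$ gives the upper bound when this is at least $\sqrt\ve$. Otherwise the bound $\pi_\ve\le C\ve^{-d}$ suffices.

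Now let $\Lambda=M$. The Harnack inequality for \eqref{eq:frame} with $r=\sqrt\ve$ gives
\begin{equation}\label{eq:harnack}
\pi_\ve(x)\le C\pi_\ve(x')\qquad\text{if }\dist(x',\phi^tx)\le\sqrt\ve\text{ for some }t\in[1,2].
\end{equation}
Given $x,y\in M$, use (F3) to join the unstable leaf of $\phi^{T+1}x$ to the stable leaf of $\phi^{-T}y$, where $T=C\ell$. Extend this orbit segment by time $T$ at both ends. It then starts within $\sqrt\ve$ of $\phi^1x$ and ends within $\sqrt\ve$ of $y$. Applying \eqref{eq:harnack} $O(\ell)$ times gives $\pi_\ve(x)\le\ve^{-C}\pi_\ve(y)$. Since $\pi_\ve$ has mass one, the lower bound follows.
\end{proof}

By Lemma \ref{lem:size}, we can choose the constant in $u=-\ve\log\pi_\ve+C\ve\ell$ so that
\begin{equation}\label{eq:ulow}
u\ge\ve\ell+c\dist(\cdot,\Lambda)^2\quad\text{on }\overline U .
\end{equation}
The compact set $\cD=\{x\in\overline U:u(x)\le\ve^{0.8}\}$ then lies within $C\ve^{0.4}$ of $\Lambda$.

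\begin{lemma}[Derivative bounds]\label{lem:der}
On $\overline U$ we have $|p|^2\le Cu$. On $\cD$ we have $|Q|\le Cu/\ve$ and $|\nabla Q|\le Cu^{3/2}/\ve^2$.
\end{lemma}
\begin{proof}
For a large constant $C_0$, the function $|p|^2-C_0u$ is negative on $\partial U$, by Lemma \ref{lem:size} and \eqref{eq:ulow}. At an interior maximum, \eqref{eq:Au} gives
$$0\le\cA(|p|^2-C_0u)\le-|p|^2+C\ve .$$
So the maximum is at most $C\ve\le Cu$, which proves the first bound. In particular, $\sqrt u$ has bounded gradient.

Fix $x\in\cD$ and use \eqref{eq:frame} with $r=\ve/\sqrt{u(x)}\le\sqrt\ve$. Let $I\ni0$ be the maximal subinterval of $[-1,1]$ on which $u(\phi^{\sigma t}x)\le2u(x)$. For $t\in I$, the first bound gives $|\nabla_z\log v|\le C$. Test the equation for $v$ against a fixed bump function $\chi(z)\ge0$. The integral $m(t)=\int v\chi\,\rd z$ satisfies $|m'|\le C\int v\,\rd z\le Cm$. Hence $v$ is comparable to $v(0,0)$ for $t\in I$ and $|z|\le3$.

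This implies $u(\phi^{\sigma t}x)\le u(x)+C\ve<2u(x)$ on $I$, because $u\ge\ve\ell$. Therefore $I=[-1,1]$. The interior Schauder estimates now give $|\nabla^k\log\pi_\ve(x)|\le Cr^{-k}$ for $k\le3$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Put $L=\ve^{-\gamma}$. The bound on the mass follows from Assumption \ref{ass} and the finite volume of $U$. On $\Omega_\ve$ we have $u\le2\ve L$, and if $\Lambda=M$ we have $u\le C\ve\ell$ everywhere. So all assertions except \eqref{eq:main} follow from \eqref{eq:ulow} and Lemmas \ref{lem:size} and \ref{lem:der}.

\noindent\emph{Step 1.} We construct a supersolution of the Riccati equation that is strict across the flow. Let $\delta=\ve^{\beta/200}$ and define $B=(1+\delta)Q_*+\delta^2G$ on $\Lambda$. Then $B\ge0$ and $Bb=0$. By Proposition \ref{prop:ric} and $|G\xi|\le C|\xi^u|$,
\begin{align*}
(\Lb B+2B^2)(\xi,\xi)&\ge2\delta|Q_*\xi|^2+\delta^2|\xi^u|^2-C\delta^2|Q_*\xi||\xi^u|\\
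&\ge\tfrac12\delta^2\big(|Q_*\xi|^2+|\xi^u|^2\big)\ge c\delta^2\dist(\xi,\RR b)^2 .
\end{align*}

\noindent\emph{Step 2.} We smooth $B$ at the scale $r=\ve^{1/50}$, for which $r^\beta=\delta^4$. Both $B$ and $\Lb B$ have bounded $\beta$-H\"older norms. In a flow box, $\Lambda$ is the product of an interval and a transversal set, and $\Lb$ differentiates the coefficients of $B$ in the first variable. Extend these coefficients by a measurable nearest-point map in the transversal variables, and then mollify at scale $r$. Both operations commute with $\Lb$. A fixed partition of unity gives a smooth form $B_r$ near $\Lambda$ with
$$\|B_r\|_{C^2}\le Cr^{-2}=C\ve^{-0.04},\qquad|B_r-B|+|\Lb B_r-\Lb B|\le C\delta^4\ \text{ on }\Lambda .$$
Set $\tilde B=B_r+\delta^3I$. Moving from a point of $\cD$ to the nearest point of $\Lambda$ changes $\tilde B$ and $\Lb\tilde B$ by $O(\ve^{0.36})=O(\delta^4)$. Hence, on $\cD$,
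\begin{equation}\label{eq:barrier}
\begin{gathered}
\tilde B\ge\tfrac12\delta^3I,\qquad\tilde Bb=\delta^3b+O(\delta^4),\\
(\Lb\tilde B+2\tilde B^2)(\xi,\xi)\ge c\delta^2\dist(\xi,\RR b)^2-C\delta^3|\xi|^2 .
\end{gathered}
\end{equation}

\noindent\emph{Step 3.} We show that $Q\le w\tilde B$ on $\cD$, where $w=\exp(u/\ve^{0.9})\ge1$. By Lemma \ref{lem:der} and Proposition \ref{prop:eq}, on $\cD$ we have
$$|p|\le C\ve^{0.4},\qquad|Q|\le C\ve^{-0.2},\qquad|Qb|\le C\ve^{0.2},$$
and the right-hand side of \eqref{eq:AQ} is $O(\ve^{0.4})$. By \eqref{eq:Au},
$$\cA w/w=\ve^{-0.9}(|p|^2+\ve\dv b)-\ve^{-0.8}|p|^2\ge-C\ve^{0.1}.$$
Since $\tilde B>0$, the product rule gives
\begin{equation}\label{eq:AwB}
\cA(w\tilde B)=(\cA w)\tilde B+w\cA\tilde B-2\ve\nabla_{\nabla w}\tilde B\ge w\big(\nabla_b\tilde B-C\ve^{0.06}I\big).
\end{equation}

Let $k$ be the least number with $Q\le kw\tilde B$ on $\cD$, and suppose $k>1$. There are a point $x\in\cD$ and a unit vector $\xi$ with $Q\xi=s\tilde B\xi$, where $s=kw(x)>1$. Where $u=\ve^{0.8}$, we have $w=\exp(\ve^{-0.1})$ and hence $Q<w\tilde B$. So $x$ is an interior point. Extend $\xi$ to a field with $\nabla\xi(x)=0$. The function $(Q-kw\tilde B)(\xi,\xi)$ has a maximum at $x$, and $\xi$ lies in the kernel of $Q-kw\tilde B$ there. By \eqref{eq:AQ} and \eqref{eq:AwB},
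$$0\le\big(\cA(Q-kw\tilde B)\big)(\xi,\xi)\le-s\Big[(\Lb\tilde B)(\xi,\xi)+2s|\tilde B\xi|^2-C\ve^{0.06}\Big].$$
Thus $(\Lb\tilde B+2\tilde B^2)(\xi,\xi)\le C\ve^{0.06}$.

On the other hand, $|\ip{\xi}{\tilde Bb}|=|\ip{\xi}{Qb}|/s\le C\ve^{0.2}$. By \eqref{eq:barrier}, this forces $|\ip{\xi}{b}|\le C\delta$, so $\xi$ is almost orthogonal to the flow. The last inequality in \eqref{eq:barrier} now gives $c\delta^2\le C\ve^{0.06}$. This is false for small $\ve$, since $\delta^2\ge\ve^{0.01}$. Hence $k\le1$.

Where $u\le\ve^{0.95}$, we have $w=1+O(\delta)$. Using the H\"older continuity of $Q_*$, we conclude that
\begin{equation}\label{eq:upper}
Q(x)\le Q_*(y)+C\delta I\qquad\text{if }u(x)\le\ve^{0.95},\ y\in\Lambda,\ \dist(x,y)\le2\ve^{1/3}.
\end{equation}
This proves the first inequality in \eqref{eq:main}.

\noindent\emph{Step 4.} We turn the one-sided bound into a two-sided bound along $E^{cu}$. Let $x\in\Omega_\ve$, let $y$ be as in the theorem, and let $\xi\in E^{cu}_y$ be a unit vector. Put $s_0=\sqrt{\ve L/\delta}$. Since $\sqrt u$ has bounded gradient, $u\le Cs_0^2\le\ve^{0.95}$ within distance $2s_0$ of $x$, and $u\le C\ve L$ within distance $\sqrt\ve$ of $x$.

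Take $x'$ within $\sqrt\ve$ of $x$, and follow the geodesic from $x'$ in the direction $\xi$. Since $Q_*(y)\xi=0$, \eqref{eq:upper} bounds the second derivative of $u$ along it by $C\delta$, up to distance $s_0$ on either side. Since $u\ge0$,
$$0\le C\ve L-s_0|\ip{p(x')}{\xi}|+C\delta s_0^2,\qquad\text{so}\qquad|\ip{p(x')}{\xi}|\le C\sqrt{\ve L\delta}.$$
Now restrict $\ip{p}{\xi}$ to any unit-speed geodesic through $x$, with $\xi$ parallel along it. By Lemma \ref{lem:der}, its second derivative is at most $CL^{3/2}\ve^{-1/2}$ in absolute value near $x$. Taylor's formula with the step $s_1=\delta^{1/4}\sqrt{\ve/L}$ gives
$$|Q(x)\xi|\le C\sqrt{\ve L\delta}/s_1+CL^{3/2}\ve^{-1/2}s_1\le CL\delta^{1/4}=C\ve^{3\gamma/2}.$$
This proves the second inequality in \eqref{eq:main}.
\end{proof}

\section{Analysis of the probability flow}\label{sec:flow}
\subsection{Triangular structure of the Jacobian}\label{sec:tri}
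For $\theta\in[0,1]$, let $f^\theta=b+\theta p$ and let $\Psi^t_\theta$ be its flow. Extend $E^u$, $j^u$ and, when it is defined, $q$ H\"older continuously to a neighborhood of $\Lambda$. Put $N=(\RR b\oplus E^u)^\perp$ there. On $\Omega_\ve$ the field $f^\theta$ is close to $b$, so we may identify $TM/\RR f^\theta$ with $E^u\oplus N$. On $\Lambda$, define
$$\kappa_\theta=\max\big\{\ip{(A+\theta Q_*)n}{n}:n\in N,\ |n|=1\big\}\le\kappa_1 .$$

\begin{lemma}[Block form]\label{lem:block}
Fix $\tau>0$. Suppose $\Psi_\theta^tx\in\Omega_\ve$ for $0\le t\le\tau$, and let $y\in\Lambda$ be nearest to $x$. Then $\|D\Psi_\theta^\tau(x)\|\le C$, and the induced map on $E^u\oplus N$ has the form
$$\begin{bmatrix}P&K\\R&V\end{bmatrix},\qquad P=D\phi^\tau|_{E^u_y}+O(\ve^\gamma),\quad R=O(\ve^\gamma),\quad\|V\|\le e^{\int_0^\tau\kappa_\theta(\phi^ty)\rd t}+C\ve^\gamma .$$
The constants are uniform in $x$ and $\theta$, and locally uniform in $\tau$.
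\end{lemma}
\begin{proof}
Let $x_t=\Psi^t_\theta x$ and $y_t=\phi^ty$. Gronwall's lemma and Theorem \ref{thm:score} give $\dist(x_t,y_t)\le\ve^{1/3}$. Let $\Pi_t$ be the orthogonal projection onto $N_{y_t}$, and set $\hat Q_t=\Pi_tQ(x_t)\Pi_t-\ve^\gamma\Pi_t$. By \eqref{eq:main} and the symmetry of $Q$,
$$\hat Q_t=Q(x_t)+O(\ve^\gamma),\qquad\hat Q_t\le Q_*(y_t).$$
After transport from $x_t$ to $y_t$, the linearized equation of $f^\theta$ therefore differs by a coefficient of size $O(\ve^\gamma)$ from the model equation
$$\dot\xi=\big(A(y_t)+\theta\hat Q_t\big)\xi .$$
Although $\hat Q_t$ may be large, the symmetric parts of both coefficients are bounded above. Both forward propagators are thus bounded, and by Duhamel's formula they differ by $O(\ve^\gamma)$.

The model propagator equals $D\phi^t$ on $E^{cu}_y$, because $\hat Q_t$ vanishes on $E^{cu}_{y_t}$. Given any model solution and any time, subtract the solution in $E^{cu}$ that has the same orthogonal projection on $E^{cu}$ at that time. This shows that
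$$\frac{\rd}{\rd t}|\Pi_t\xi|^2=2\ip{(A+\theta\hat Q_t)\Pi_t\xi}{\Pi_t\xi}\le2\kappa_\theta(y_t)|\Pi_t\xi|^2 .$$
Finally, the splittings $\RR f^\theta\oplus E^u\oplus N$ at $x_t$ and $\RR b\oplus E^u\oplus N$ at $y_t$ differ by $O(\ve^{\beta/3})=O(\ve^\gamma)$.
\end{proof}

Suppose that $\tau$ satisfies
\begin{equation}\label{eq:dom}
\big\|(D\phi^\tau|_{E^u_y})^{-1}\big\|\,\max\Big\{1,\ e^{\int_0^\tau\kappa_1(\phi^ty)\rd t}\Big\}\le\frac14\qquad\text{for all }y\in\Lambda .
\end{equation}
The block matrix maps the graph of $Y:E^u\to N$ to the graph of
$$Y'=(R+VY)(P+KY)^{-1}.$$
For a large constant $C_1$ and small $\ve$, the map $Y\mapsto Y'$ preserves the bound $\|Y\|\le C_1\ve^\gamma$ and contracts distances by a factor $1/2$ on this ball. In the coordinates of $E^u$ and $N$, the linearized flow acts
\begin{equation}\label{eq:diag}
\text{on the graph by }P+KY,\qquad\text{and on the quotient by }V-Y'K=V+O(\ve^\gamma).
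\end{equation}
The first map expands every vector by a factor at least $3$. Over a compact invariant subset of $\Omega_\ve$, the contraction principle gives a continuous field of such graphs that is invariant under the time-$\tau$ map. We call this subbundle $F$.

If $\dim E^s=1$, then $\kappa_\theta=(1-\theta)a+\theta(a+q)$. By Proposition \ref{prop:ric}, every large $\tau$ satisfies \eqref{eq:dom} and $\int_0^\tau a\,\rd t\le-1$. Measure the quotient line with the norm $q^{\theta/2}|\cdot|$. By \eqref{eq:cob} and Lemma \ref{lem:block}, its multiplier $m_\theta$ in \eqref{eq:diag} satisfies
\begin{equation}\label{eq:mult}
|m_\theta|\le e^{-(1-\theta)}(1+C\ve^\gamma).
\end{equation}

\subsection{One stable direction}
\begin{proof}[Proof of Theorem \ref{thm:attr}]
\noindent\emph{Step 1.} We prove (a). For $\theta=1$ the bound \eqref{eq:mult} gives no contraction, so we use conservation of mass. Insert $f_\ve$ into the invariant volume density $\pi_\ve\,\rd x$. This gives an invariant volume density on $TM/\RR f_\ve$. Dividing it by the volume that $F$ inherits from $E^u$ defines a continuous norm on the quotient line. The time-$\tau$ map expands the volume of $F$ by a factor at least $3$, so it contracts this norm by a factor at least $3$.

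An invariant expanding subbundle with contracting quotient has an invariant contracting complement, given by a geometric series. The resulting splitting is characterized by forward and backward decay, so it is invariant for all times. Now (F4) proves (a).

\noindent\emph{Step 2.} We bound the probability of leaving $\Omega_\ve$. Let $L=\ve^{-\gamma}$ and $\Omega'=\{x\in\overline U:\pi_\ve(x)\ge e^{-L/2}\}$. Along trajectories in $\Omega_\ve$ we have $|\frac{\rd}{\rd t}\log\pi_\ve|=|\dv f_\ve|\le CL$. A trajectory from $\Omega'$ must therefore spend time at least $c$ in $\Omega_\ve\setminus\Omega'$ before it leaves $\Omega_\ve$. Since the flow preserves $\pi_\ve$, the probability of not staying in $\Omega_\ve$ until $T_\ve$ is at most
$$(1+T_\ve/c)\,\pi_\ve(M\setminus\Omega')\le Ce^{-L/4}.$$

\noindent\emph{Step 3.} We compute the singular values along a trajectory that stays in $\Omega_\ve$. Write $T_\ve=n\tau$, with $n$ an integer and $\tau$ in a fixed interval of large values. Start from $Y_0=0$ and let $Y_j$ be the successive graphs. Use frames consisting of $f_\ve$, the graph of $Y_j$, and a vector of $N$ that is unit for $q^{1/2}|\cdot|$. In these frames the time-$\tau$ Jacobians are bounded and block triangular. Their diagonal blocks are $1$, the expanding matrix $P_j+K_jY_j$, and a scalar of modulus at most $1+C\ve^\gamma$.

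For $k\in\{d-2,d-1\}$, the $k$-th exterior powers are block triangular with at most four diagonal blocks. Each block has norm at most $(1+C\ve^\gamma)|\det(P_j+K_jY_j)|$, and one block equals $\det(P_j+K_jY_j)$. The off-diagonal blocks contribute at most a factor $Cn^3$ to the product. Hence
$$\log(\sigma_1\cdots\sigma_k)=\sum_{j<n}\log|\det(P_j+K_jY_j)|+o(T_\ve)=\int_0^{T_\ve}j^u(\Psi^tx)\,\rd t+o(T_\ve).$$

Cut $[0,T_\ve]$ into blocks of a fixed length $S$. We use the invariance of $\pi_\ve$, the convergence $\pi_\ve\to\mu$, and the smallness of $p$ on $\Omega_\ve$. On the event of staying in $\Omega_\ve$, they bound the $L^1$ distance between the time average of $j^u$ and $h(\mu)$ by
$$\int\Big|\frac1S\int_0^Sj^u(\phi^ty)\,\rd t-h(\mu)\Big|\,\rd\mu(y)+o(1).$$
The integral tends to $0$ as $S\to\infty$, by ergodicity.

Finally, $\sigma_1\cdots\sigma_d=\pi_\ve(x)/\pi_\ve(\Psi^{T_\ve}x)$. Both densities lie in $[\ve,\ve^{-C}]$ with probability tending to one. So $\log(\sigma_1\cdots\sigma_d)=O(\ell)=o(T_\ve)$, and (b) follows.
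\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anosov}]
\noindent\emph{Step 1.} We show that every $f^\theta$ is Anosov. Since $\Omega_\ve=M$, the expanding bundle $F$ exists on all of $M$. As in the previous proof, it suffices to show that the quotient line is contracted. If $1-\theta\ge\ve^{\gamma/2}$, this follows from \eqref{eq:mult}. If $1-\theta<\ve^{\gamma/2}$, Theorem \ref{thm:score} gives
$$\frac{\dv(\pi_\ve f^\theta)}{\pi_\ve}=-(1-\theta)\Big(\Delta u-\frac{|p|^2}{\ve}\Big)=O(\ve^{\gamma/2}\ell).$$
The time-$\tau$ map then multiplies the density on $TM/\RR f^\theta$ induced by $\pi_\ve\,\rd x$ by at most $3/2$. It expands the volume of $F$ by at least $3$, so it contracts the quotient line by a factor at least $2$.

\noindent\emph{Step 2.} For fixed $\ve$, the path $\theta\mapsto f^\theta$ is continuous in $C^1$. By (F2) and the compactness of $[0,1]$, its endpoints are orbit equivalent by a finite composition of homeomorphisms close to the identity. This proves (a).

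\noindent\emph{Step 3.} Ergodicity follows from (F2). The positive exponents are those on $F$, and their sum is $h_\ve$ by (F5). The sum of all exponents is zero, because $\pi_\ve$ is a smooth invariant density. This proves (b). By \eqref{eq:diag} and Lemma \ref{lem:block},
\begin{equation}\label{eq:sumF}
\frac1\tau\int\log|\det(P+KY)|\,\rd\pi_\ve=\frac1\tau\int\log\big|\det D\phi^\tau|_{E^u}\big|\,\rd\pi_\ve+O(\ve^\gamma)\longrightarrow h(\mu).
\end{equation}
The left-hand side is the sum of the exponents on $F$, so $h_\ve\to h(\mu)$.
\end{proof}

\subsection{Several stable directions}
\begin{proof}[Proof of Theorem \ref{thm:several}(a)]
\noindent\emph{Step 1.} We construct a three-dimensional base flow. Let $e^\alpha=(3+\sqrt5)/2$. In eigencoordinates near the origin, the cat map of the torus is $(e^{-\alpha}x_1,e^\alpha x_2)$. Add $(e^{-1/2}-e^{-\alpha})\zeta(x_1)\chi(x_2)$ to its first component. Here $\zeta$ is odd, equals $x_1$ near $0$, and has $|\zeta'|\le1$. The function $\chi$ is an even cutoff equal to $1$ near $0$, and both functions have small support.

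The derivative stays triangular, with first diagonal entry in $(0,1)$, also when the added term is scaled by a factor in $[0,1]$. So the new map is a transitive Anosov diffeomorphism. It commutes with $x\mapsto-x$. Let $b_0$ be its suspension on $M_0$. Near the closed orbit $\Gamma$ through the origin, there are coordinates $(t,x_1,x_2)$, with $t\in\RR/\mathbb Z$, in which $b_0=(1,-x_1/2,\alpha x_2)$. Choose a metric that is invariant under the symmetry and Euclidean near $\Gamma$. Let $u_0$, $Q$ and $f_0=b_0+\nabla u_0$ be the corresponding objects. By symmetry, $\partial_{x_1}u_0=\partial_{x_2}u_0=0$ on $\Gamma$.

\noindent\emph{Step 2.} We add a second stable direction. Let $W$ be a divergence-free field on $M_0$ equal to $\nu\partial_{x_1}$ near $\Gamma$. It can be built from a compactly supported stream function. On $M=M_0\times\RR$, with last coordinate $z$, set
$$g^{-1}=\begin{bmatrix}I&W\\W^\top&1+|W|^2\end{bmatrix},\qquad b=\big(b_0-2zW,\ -(1+|W|^2)z\big).$$
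The volume of $g$ is the product volume. For $u=u_0+z^2/2$ we find
$$b+\nabla u=\big(f_0-zW,\ \ip{W}{\nabla u_0}\big).$$
Since $\dv W=0$, this field preserves the density $e^{-u/\ve}$. So $\pi_\ve$ is proportional to $e^{-u/\ve}$, and the displayed field is $f_\ve$. The set $\Lambda=M_0\times\{0\}$ is a hyperbolic attractor with $\dim E^s=2$. The diffusion does not explode, and the product form of $\pi_\ve$ gives the rest of Assumption \ref{ass}. The circle $\Gamma\times\{0\}$ is a periodic orbit of $f_\ve$. It lies in $\Omega_\ve$, by Lemma \ref{lem:size} for $b_0$.

\noindent\emph{Step 3.} We compute its multipliers. Apply Theorem \ref{thm:score} to $b_0$. On $\Gamma$ we have $q=1/2$, so $Q_{12}$ and $Q_{22}$ are $o(1)$, and $m:=1/2-Q_{11}\ge-o(1)$. The return map of $f_0$ has determinant one at $\Gamma$, so $\int_0^1m\,\rd t=\alpha+o(1)$. Up to coefficient errors that are $o(1)$ in $L^1(0,1)$, the transversal linearization of $f_\ve$ is therefore
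$$\dot x_2=\alpha x_2,\qquad\dot x_1=-mx_1-\nu z,\qquad\dot z=\nu\big(\tfrac12-m\big)x_1,$$
with $m\ge0$ and $\int_0^1m\,\rd t=\alpha$.

At $\nu=0$ the multipliers are $e^\alpha$, $e^{-\alpha}$ and $1$. The monodromy matrix is analytic in $\nu$, with bounds that depend only on $\|m\|_{L^1}=\alpha$. The Floquet solution for the multiplier near $1$ has $z=1+O(\nu^2)$ and $x_1=-\nu X+O(\nu^2)$, where $X$ is the periodic solution of $\dot X=1-mX$. This solution satisfies $\int_0^1mX\,\rd t=1$ and
$$X(t)=\int_0^\infty\exp\Big(-\int_{t-s}^tm\Big)\rd s\le\frac1{1-e^{-\alpha}}<1.7 .$$
Hence that multiplier equals
$$1+\nu^2\int_0^1\big(m-\tfrac12\big)X\,\rd t+O(\nu^3)\ge1+0.15\,\nu^2-C\nu^3 .$$
Fix a small $\nu>0$. For all small $\ve$, the orbit then has two multipliers of modulus greater than one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:several}(b)]
\noindent\emph{Step 1.} Given $\kappa>0$, we construct a metric with $\kappa_1\le\kappa$ everywhere. As for the usual adapted metrics, we average along the flow. We use the kernel
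$$k(t)=\exp(-e^{-\kappa t}),\qquad\text{which satisfies}\qquad k''+\kappa k'=(k')^2/k .$$
Fix any metric $|\cdot|_0$. For a covector $\omega$ at $y$, let $\omega_s$ be its transport to $\phi^sy$ by the flow. Define a smooth dual metric by
$$|\omega|^2=\frac12\int_{-T}^Tk'(-s)\,|\omega_s|_0^2\,\rd s .$$

Along an orbit, use the flow to identify the annihilators of $E^{cu}$ with a single vector space. Let $S_0(t)$ and $S(t)$ be the old and new dual metrics on this space. As explained in the Appendix, $\dot\Sigma=2S$, and $2\kappa_1$ is the largest eigenvalue of $\frac{\rd}{\rd t}S^{-1}+2\Sigma^{-1}$ relative to $S^{-1}$.

The forms $S_0(s)$ and $\dot S_0(s)$ decay exponentially as $s\to-\infty$ and grow at most exponentially as $s\to\infty$. So $S$, $\dot S$ and $\Sigma$ converge uniformly on $M$ as $T\to\infty$. In the limit, $\Sigma(t)=\int_\RR k(t-s)S_0(s)\,\rd s$. The matrix Cauchy--Schwarz inequality gives
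$$\dot\Sigma\,\Sigma^{-1}\dot\Sigma\le\int_\RR\frac{k'(t-s)^2}{k(t-s)}S_0(s)\,\rd s=\ddot\Sigma+\kappa\dot\Sigma .$$
Since $\dot\Sigma=2S$, this is equivalent to $\frac{\rd}{\rd t}S^{-1}+2\Sigma^{-1}\le\kappa S^{-1}$. Thus $\kappa_1\le\kappa/2$ in the limit, and $\kappa_1\le\kappa$ for a large finite $T$.

\noindent\emph{Step 2.} Choose $\kappa<\min\{\lambda,\eta/d\}$. The rate $\lambda$ does not depend on the metric, so \eqref{eq:dom} holds for large $\tau$. Hence $f_\ve$ has the expanding bundle $F$ on all of $M$. Its Lyapunov exponents are those on $F$, the exponent $0$, and those on the quotient. The integrated sum of the first group tends to $h(\mu)$, by \eqref{eq:sumF}. Each exponent in the last group is at most $\kappa+O(\ve^\gamma)$, by Lemma \ref{lem:block} and \eqref{eq:diag}. The claim follows from (F5).
\end{proof}

\subsection{Score-based normalizing flows over long horizons}
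\begin{proof}[Proof of Corollary \ref{cor}]
\noindent\emph{Step 1.} We prove (a). By Theorem \ref{thm:anosov}, the cocycle $(D\Psi^t)^{-\top}$ has an invariant line that dominates an invariant complement. This line is the annihilator of the weak unstable bundle of $f_\ve$. Its logarithmic growth rate $j^s$ is continuous, and $\int j^s\,\rd\pi_\ve=h_\ve$.

Arbitrarily narrow cones around this line are strictly invariant under a fixed-time map. This invariance and the domination persist under $C^1$-small changes of that map. Since $f(t,\cdot)\to f_\ve$ in $C^\infty$, we obtain, uniformly in $x$,
$$\log\|(DX_T(x))^{-\top}\|=\int_0^Tj^s(X_t(x))\,\rd t+o(T).$$
The law of $X_t$ converges to $\pi_\ve$, which is ergodic. Cutting $[0,T]$ into long blocks, as in the proof of Theorem \ref{thm:attr}, shows that the time average tends to $h_\ve$ in $L^1(\rho_0)$.

\noindent\emph{Step 2.} We prove (b). By Theorem \ref{thm:anosov} and (F2), the flow $\hat\Psi^t$ of $\hat f$ is transitive and Anosov, with some rate $\hat\lambda>0$. Let $\rho_t$ be the transported density and $\psi=\dv(\rho_0\hat f)/\rho_0$. Then
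$$\log(\rho_t/\rho_0)(\hat\Psi^tx)=-\int_0^t\psi(\hat\Psi^sx)\,\rd s .$$
Differentiate along a stable vector $e$ of $\hat f$. As $t\to\infty$, the right-hand side converges uniformly for $|e|=1$ to $-\Theta(e)$, where
$$\Theta(e)=\int_0^\infty\rd\psi(D\hat\Psi^se)\,\rd s$$
is continuous.

Suppose $\Theta\not\equiv0$. Since $|D\hat\Psi^te|\le Ce^{-\hat\lambda t}$, we get $|\nabla\log\rho_t|(\hat\Psi^tx)\ge ce^{\hat\lambda t}$ for large $t$ and all $x$ in a fixed open set. The field $\hat f-b$ is bounded, so $J_T(\hat f)\ge ce^{2\hat\lambda T}$ for large $T$.

Suppose $\Theta\equiv0$. Differentiating $\Theta(D\hat\Psi^te)=0$ in $t$ gives $\rd\psi(e)=0$. So $\psi$ is constant on strong stable leaves, which are dense by (F3). Since $\int\psi\rho_0\,\rd x=0$, we conclude that $\psi\equiv0$.
\end{proof}

\section{Conclusion and discussions}
For transitive Anosov drifts with one stable direction, absorbing the noise into the score removes the dissipation and keeps the whole orbit structure. The score ODE is then exponentially unstable. Its rate is the entropy, which can be much smaller than the contraction rate of the drift.

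Several questions remain open. First, for a proper attractor we control typical trajectories only up to a stretched-exponential time. We do not prove that the probability flow has positive entropy with respect to $\pi_\ve$ in that case, since this requires control of the excursions outside $\Omega_\ve$. Second, the Lorenz attractor contains an equilibrium and does not satisfy Assumption \ref{ass}. A different barrier is needed near that point. Third, the example in Theorem \ref{thm:several}(a) is a proper attractor, and we do not know whether the same loss of stability occurs for a transitive Anosov drift. Finally, Corollary \ref{cor} suggests studying architectures that preserve a learned stationary density exactly.

\appendix
\section{Derivation of formulas}
\subsection{Equations for the score}
\begin{proof}[Proof of Proposition \ref{prop:eq}]
Dividing the stationary FP equation by $\pi_\ve$ gives
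\begin{equation}\label{eq:HJ}
\ip{b}{p}+|p|^2=\ve\Delta u+\ve\dv b,
\end{equation}
which is the identity for $\cA u$. Its gradient is
$$Qb+A^\top p+2Qp=\ve\nabla\Delta u+\ve\nabla\dv b,$$
which gives \eqref{eq:Qb}. Pairing this with $2p$ and using Bochner's formula, we get
$$\cA|p|^2=-2\ip{Ap}{p}-2\ve|Q|^2-2\ve\,\mathrm{Ric}(p,p)+2\ve\ip{\nabla\dv b}{p}.$$
This completes \eqref{eq:Au}. Commuting covariant derivatives gives
\begin{gather*}
\nabla^2\ip{b}{p}=\nabla_bQ+A^\top Q+QA+O(|p|),\qquad\nabla^2|p|^2=2\nabla_pQ+2Q^2+O(|p|^2),\\
\nabla^2\Delta u=\Delta Q+O(|Q|+|p|).
\end{gather*}
So the Hessian of \eqref{eq:HJ} is \eqref{eq:AQ}.

For the last claim, let $\Phi(s,y)=\exp_{\phi^sx}(y)$ in the parallel frame. Then $\partial_s\Phi-b(\Phi)=D_y\Phi\,e(s,y)$ for a smooth $e$ with $e(s,0)=0$. Using $\ip{b}{\nabla\pi_\ve}=\ve\Delta\pi_\ve-\pi_\ve\dv b$, we get
$$\partial_tv=r^2(\Delta\pi_\ve)\circ\Phi+\sigma r^{-1}e(\sigma t,rz)\cdot\nabla_zv-\sigma(\dv b)\,v .$$
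The first term is the Laplacian of $v$ in rescaled normal coordinates. The other coefficients are bounded in every $C^k$, because $\sigma\le1$ and $e(s,0)=0$.
\end{proof}

\subsection{The Riccati equation}
\begin{proof}[Proof of Proposition \ref{prop:ric}]
The integrands that define $\Sigma$ and $G$ are bounded by $Ce^{-2\lambda t}$. By (F1), their H\"older seminorms in $y$ are at most $Ce^{Ct}$. Interpolating between these two bounds shows that the integrals are H\"older with a smaller exponent. Since $\Sigma$ is uniformly positive, $Q_*$ is H\"older too. The formula for $\Lb G$ follows from
$$G(D\phi^t\xi,D\phi^t\xi)=\int_{-\infty}^t|D\phi^s\xi^u|^2\rd s .$$

Along an orbit, use $D\phi^t$ to identify all the quotients $TM/E^{cu}$ with one vector space. Its dual is the annihilator of $E^{cu}$. Let $S(t)$ be the dual metric restricted to this annihilator. By definition, $\Sigma(t)=2\int_{-\infty}^tS(s)\,\rd s$, and $Q_*=\Sigma^{-1}$ as a form on the quotient. Hence $\dot Q_*=-2Q_*SQ_*$, which is $\Lb Q_*=-2Q_*^2$.

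The quotient metric is $S^{-1}$. Its time derivative on the class of $n\in N$ is $2\ip{An}{n}$. So $2\ip{(A+Q_*)n}{n}$ is the value of the form $\frac{\rd}{\rd t}S^{-1}+2\Sigma^{-1}$ on that class.

If $\dim E^s=1$, then $a=-\dot S/(2S)$ and $q=S/\Sigma$. Therefore $\frac{\rd}{\rd t}\log q=-2a-2q$, which is \eqref{eq:cob}. Finally, $\exp\int_0^\tau a\,\rd t$ is the norm of $D\phi^\tau$ on $TM/E^{cu}$, which is at most $Ce^{-\lambda\tau}$.
\end{proof}

\end{document}
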